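# A Short Proof of the Privacy Check against Realistic Adversaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Machanavajjhala, Gehrke and Götz gave conditions on the counts of a generalized table that guarantee ε-privacy against an adversary who has a Dirichlet prior and knows $b$ tuples. Their published derivation treats $b=0$ and works with the probability of the whole table. We prove their theorem for general $b$ without computing that probability. A symmetry bounds the adversary's belief from above when an individual is in the table, and a weighted average bounds it from below when she is not. We work in the model of their derivation: the generalization is fixed, each group has its own unknown distribution, $\epsilon>1$, the prior parameters are at least 1, and every group has more than $b$ members.

## 1. INTRODUCTION

A generalized table sorts individuals into groups and reports how often each sensitive value occurs in each group. The ε-privacy framework of Machanavajjhala, Gehrke and Götz [4] judges such a table by comparing two beliefs of an adversary about an individual. One is formed when her tuple is included, and the other when it is withheld. The main theorem of [4] reduces this comparison to two conditions on the published counts. A small example shows why such a reduction is possible.

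EXAMPLE 1. *A clinic publishes a group of 100 patients, 40 with flu and 60 with cancer. Eve knows the diagnoses of 20 patients, but not that of Nora, who belongs to the group. Eve's prior is worth 15 cases of each disease.*

*At least 80 members of the group look alike to Eve, and at most 40 of them have flu. So her belief that Nora has flu is at most $40/80$.*

*Had Nora's tuple been withheld, Eve would have pooled her prior with the remaining tuples. The pool has at most 130 cases, of which at least $15+39$ are flu. So her belief would be at least $54/130$. Neither bound depends on which 20 patients she knows.*

**Contributions of This Paper.** We turn this example into a complete proof of Theorem 1 of [4], in the setting of Section 2. The derivation in [4] evaluates the Dirichlet-multinomial probability of the table and then two joint probabilities of the table and an individual's tuple. It leaves known tuples to a technical report [5]. Our proof is simpler in three ways.

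- None of these three probabilities is evaluated. The first bound does not use the form of the prior, and the second needs only the mean of a Dirichlet distribution, which we derive.
- One argument covers all sets of known tuples, with no search for a worst case.
- The two conditions become linear comparisons between a number and a weighted average.

Section 2 sets up the model and Section 3 states the theorems. Sections 4 and 5 give related work and conclusions. Appendix A contains the proofs, and Appendix B justifies our reading of the hypotheses.

## 2. ε-PRIVACY

### 2.1 Sensitive Information

Each individual $u$ in a table $T$ has a generalized tuple $t_u\in Q\times S$. Here $Q$ is a finite set of generalized non-sensitive values, and $S$ is a finite set of at least two sensitive values. The generalization is fixed in advance.

The published table $T_{pub}$ gives the number $n(q,s)$ of tuples in each cell $(q,s)$. The $n(q)=\sum_s n(q,s)$ individuals who share $q$, if there are any, form an *anonymous group*. As in [4, Section 3], the sensitive predicates are the statements $t_u[S]=s$.

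### 2.2 Adversaries And Their Knowledge

For a vector $\vec\alpha$ of positive reals with sum $|\vec\alpha|$, the Dirichlet density on probability vectors is

$$D(\vec p;\vec\alpha)=\frac{\Gamma(|\vec\alpha|)}{\prod_c\Gamma(\alpha_c)}\prod_c p_c^{\alpha_c-1}. \tag{1}$$

An adversary with *prior* $D(\vec\sigma)$ has a real parameter $\sigma(s)$ for each $s\in S$. Her *stubbornness* is $\sigma=\sum_s\sigma(s)$. Following [4, Appendix A], she models the data in two steps. First a vector $\vec p$ on $Q\times S$ is drawn from the Dirichlet distribution with parameter $\sigma(s)$ in each cell $(q,s)$. Then the tuples are drawn independently from $\vec p$. Thus all groups have the same prior, but each has its own unknown distribution of sensitive values.

The adversary knows the group of every individual. She also knows the tuples of a set $B$ of $b$ individuals in $T$.

### 2.3 The Privacy Definition

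Fix $u$ and $s$. Let $p^{in}$ be the probability of $t_u[S]=s$ given the adversary's knowledge and $T_{pub}$. Let $p^{out}$ be the corresponding probability when the counts of $T-\{t_u\}$ are published instead.

DEFINITION 1 (ε-PRIVACY [4]). *$T_{pub}$ is ε-private against an adversary if, for every $u$ in $T$ and every $s\in S$,*

$$p^{in}\le\epsilon\,p^{out}\qquad\text{and}\qquad 1-p^{out}\le\epsilon\,(1-p^{in}). \tag{2}$$

### 2.4 Adversary Classes

1. *Class I:* the prior $D(\vec\sigma)$ is given.
2. *Class II:* only the stubbornness $\sigma$ is given.
3. *Class III:* the adversary is infinitely stubborn. She regards the sensitive values in all groups as independent draws from a given distribution $\pi$ on $S$, her *prior shape*.
4. *Class IV:* all of these adversaries, with arbitrary parameters.

## 3. PRIVACY OF GENERALIZATION

The four theorems below are Theorems 1–4 of [4], with their parameter ranges written out. Put

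$$\delta(q)=(\epsilon-1)\,\frac{n(q)-b}{\sigma+b},\qquad \epsilon'=\epsilon\left(1-\frac1{\sigma+b}\right).$$

THEOREM 1 (CLASS I). *Let $\epsilon>1$, let $\sigma(s)\ge1$ for all $s$, and let $n(q)>b$ for all anonymous groups $q$. Suppose that every group $q$ and every value $s$ satisfy*

$$R1\quad (a)\ \ n(q)-b\ge\frac{\sigma+b}{\epsilon-1},\quad\text{or}\quad (b)\ \ \frac{n(q,s)}{n(q)-b}\le\frac{\epsilon}{1-\delta(q)}\cdot\frac{\sigma(s)-1}{\sigma+b};$$

$$R2\quad \frac{n(q,s)}{n(q)-b}\le 1-\frac1{\epsilon'+\delta(q)}+\frac1{\epsilon'+\delta(q)}\cdot\frac{\sigma(s)-1}{\sigma+b}.$$

*Then $T_{pub}$ is ε-private against every adversary with prior $D(\vec\sigma)$ and $|B|=b$.*

The ranges in the first sentence are implicit in [4]. Priors are formed there by adding counts to $D(1,\dots,1)$, and $\epsilon-1$ and $n(q)-b$ are used as positive denominators. Appendix B shows that the statement is false without $\sigma(s)\ge1$ or without $n(q)>b$.

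The results for the other classes follow in a few lines each.

THEOREM 2 (CLASS II). *Let $\epsilon>1$. Suppose that every group $q$ satisfies R1(a), and that for every $s$,*

$$\frac{n(q,s)}{n(q)-b}\le1-\frac1{\epsilon'+\delta(q)}.$$

*Then $T_{pub}$ is ε-private against every adversary with $|B|=b$, stubbornness $\sigma$, and all $\sigma(s)\ge1$.*

THEOREM 3 (CLASS III). *Let $\epsilon\ge1$. Suppose that every group $q$ has $n(q)>b$, and that for every $s$,*

$$\frac{n(q,s)}{n(q)-b}\le\min\left\{\epsilon\,\pi(s),\ 1-\frac{1-\pi(s)}{\epsilon}\right\}.$$

*Then $T_{pub}$ is ε-private against every class III adversary with shape $\pi$ and $|B|=b$.*

THEOREM 4 (CLASS IV). *No nonempty generalized table is ε-private against all class IV adversaries for a finite $\epsilon$, even with $b=0$.*

## 4. RELATED WORK

The closest work is [4], whose appendix is the only proof of Theorem 1 that we have seen. We were unable to consult the report [5], so our comparison is with that appendix. Two ideas that we use appear there. Its Equation 13 shifts a Dirichlet parameter by one, a step that we apply to the posterior instead of the prior. It also observes that $p^{out}$ pools the prior with the published counts.

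The probabilistic ingredients are classical. Equation 6 below is the rule of succession of Laplace and Johnson; see Zabell [8]. Symmetry within a group underlies the random worlds calculations of Martin et al. [6] and of Chen, LeFevre and Ramakrishnan [1], which also account for knowledge about other individuals. Our contribution is only the short route from these facts to the full theorem.

Kifer [3] uses exchangeability to attack anonymized data by learning correlations across groups. Wong et al. [7] exploit generalizations that are chosen after looking at the sensitive values. Both attacks lie outside the model of Section 2. Kasiviswanathan and Smith [2] compare posteriors with and without an individual in the setting of differential privacy.

## 5. CONCLUSIONS

The check of [4] rests on two one-sided bounds, and the known tuples enter them only through their number. The bound on $p^{in}$ holds for every exchangeable prior. A check for another family of exchangeable priors therefore needs only a new lower bound on $p^{out}$.

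## APPENDIX

## A. PROVING THE PRIVACY CONDITIONS

**Proof of Theorem 1.** Fix a value $s$ and an individual $u$ in group $q$. If $u\in B$, then $p^{in}=p^{out}$ and (2) holds. So let $u\notin B$, and put

$$m=n(q)-b,\qquad \tau=\sigma+b,\qquad x=\frac{n(q,s)}m,\qquad r=\frac{\sigma(s)-1}\tau .$$

Then $0\le r<1$, $\ 0<\epsilon'<\epsilon$, and $\delta=\delta(q)=(\epsilon-1)m/\tau>0$. We show below that

$$p^{in}\le x, \tag{3}$$

$$p^{out}\ge y:=\frac{mx+\tau r}{m+\tau}. \tag{4}$$

Conditions R1 and R2 give, respectively,

$$(1-\delta)x\le\epsilon r\qquad\text{and}\qquad 1-r\le(\epsilon+\delta)(1-x). \tag{5}$$

Indeed, R1(a) says that $\delta\ge1$, and then $(1-\delta)x\le0\le\epsilon r$. If $\delta<1$, the first inequality is R1(b). Condition R2 says that $1-x\ge(1-r)/(\epsilon'+\delta)$, which is at least $(1-r)/(\epsilon+\delta)$.

Multiply (5) by $\tau$ and substitute $\delta\tau=\epsilon m-m$:

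$$(m+\tau)x\le\epsilon(mx+\tau r),\qquad m(1-x)+\tau(1-r)\le\epsilon(m+\tau)(1-x).$$

After division by $m+\tau$, these read $x\le\epsilon y$ and $1-y\le\epsilon(1-x)$. With (3) and (4), they give (2). ■

**Proof of Inequality 3.** At least $m$ members of group $q$ lie outside $B$, and $u$ is one of them. Swapping the tuples of two such members changes neither the probability of a table nor anything the adversary sees. Hence each of them has value $s$ with the same conditional probability $p^{in}$. At most $n(q,s)$ of them have this value. Taking conditional expectations gives $m\,p^{in}\le n(q,s)$. ■

**Proof of Inequality 4.** Let $n'$ denote the counts published without $u$. Condition first on all tuples other than $t_u$. A tuple in cell $c$ multiplies the prior density by $p_c$. So the posterior is $D(\vec p;\vec\alpha)$, where $\vec\alpha$ is the vector of prior parameters plus the counts $n'$. By (1) and $\Gamma(z+1)=z\Gamma(z)$,

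$$p_c\,D(\vec p;\vec\alpha)=\frac{\alpha_c}{|\vec\alpha|}\,D(\vec p;\vec\alpha+\vec e_c),$$

where $\vec e_c$ is the unit vector of cell $c$. Integrating shows that $t_u$ falls in cell $c$ with probability $\alpha_c/|\vec\alpha|$. Given also that $u$ is in group $q$, the probability of $t_u[S]=s$ is therefore

$$\frac{n'(q,s)+\sigma(s)}{n'(q)+\sigma}. \tag{6}$$

This depends on the other tuples only through their published counts. Averaging over the tuples unknown to the adversary leaves it unchanged, so (6) equals $p^{out}$ for every $B$ not containing $u$. Finally, $n'(q,s)\ge n(q,s)-1$ and $n'(q)\le n(q)$ give

$$p^{out}\ge\frac{n(q,s)+\sigma(s)-1}{n(q)+\sigma}=y.\qquad ■$$

This completes the proof of Theorem 1. The same proof applies to a predicate $t_u[S]\in A$ with $\emptyset\ne A\subseteq S$, provided that R1 and R2 hold with $n(q,s)$ and $\sigma(s)$ replaced by their sums over $A$.

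**Proof of Theorem 2.** When $\sigma(s)\ge1$, the last term of R2 is nonnegative. So the hypotheses imply R1(a) and R2 for every prior in question, and R1(a) implies $n(q)>b$. Apply Theorem 1. ■

**Proof of Theorem 3.** As before, we may assume $u\notin B$. Inequality 3 used only symmetry, so it still holds. Independence gives $p^{out}=\pi(s)$. The hypothesis now yields (2). ■

**Proof of Theorem 4.** Take any individual $u$, with $t_u=(q,s)$. For $b=0$ the count in the proof of Inequality 3 is exact. Thus $p^{in}=n(q,s)/n(q)>0$ for every class III adversary whose shape $\pi$ is positive. Choose such a shape with $\epsilon\,\pi(s)<n(q,s)/n(q)$. Then $p^{in}>\epsilon\,p^{out}$. ■

## B. THE HYPOTHESES OF THEOREM 1

The proof does not use the examples below. They show that four broader readings of the statement in [4] are false. In each, $|S|=2$, and the beliefs come from symmetry and from (6), whose derivation holds for all positive parameters.

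*Parameters below 1.* Take one group with counts $(1,1)$, and let $\vec\sigma=(0.01,0.99)$, $b=0$, $\epsilon=3$. Then R1(a) holds, and R2 reads $1/2\le1/2+\sigma(s)/4$. For the first value and its holder, $p^{in}=1/2$ but $p^{out}=1/200$.

*Groups with at most $b$ members.* If $n(q)=b$, then R2 is undefined. For $n(q)<b$, take two groups with counts $(1,1)$, and let $\vec\sigma=(100,100)$, $b=3$, $\epsilon=2$. Conditions R1(b) and R2 hold, since their left sides equal $-1$ and their right sides are positive. For the individual outside $B$ and her true value, $p^{in}=1$ but $p^{out}=100/201$.

*One unknown distribution shared by all groups.* Take groups with counts $(1,1)$ and $(1,99)$, and let $\vec\sigma=(1,1)$, $b=0$, $\epsilon=3$. Both groups satisfy R1(a) and R2. An adversary who pooled the groups would have $p^{in}=1/2$ and $p^{out}=2/103$ for the first value and its holder in the small group. Equation 9 and Example 3 of [4] use the groupwise model, as we do.

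*Less stubborn priors of the same shape.* The description of class I in [4] allows stubbornness at most $\sigma$, while its Theorem 1 names the prior $D(\vec\sigma)$. The guarantee is for the named prior. One group with counts $(1,1)$ satisfies R1(b) and R2 for $\vec\sigma=(100,100)$, $b=0$, $\epsilon=1.1$. Under the prior $D(1,1)$, however, each member's true value has $p^{in}=1/2$ and $p^{out}=1/3$.
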